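# Divergence and Regularization of Alternating and Greedy Approximation in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating algorithm approximates a vector from two closed subspaces by repeatedly subtracting a best approximation from one of them. It always converges in Hilbert space. In $L_p$, convergence is known when the sum of the subspaces is closed. We show that this hypothesis cannot be removed. For every $1<p<\infty$ with $p\ne2$, there are two closed subspaces of $\ell_p$ with dense sum, and a unit vector all of whose residuals have norm at least $1-\varepsilon$. The same example shows that the $X$-greedy algorithm can diverge in every infinite-dimensional $L_p$ space with $p\neq 2$, which answers a question of Temlyakov. The construction uses the varying curvature of $|t|^p$ to make two fixed subspaces run a proximal method with prescribed step sizes. We also prove that an arbitrarily small penalty on each update restores convergence of both algorithms.

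## 1 Introduction

Many approximation methods fit one simple component to the current residual, subtract it, and repeat. Examples include backfitting, projection pursuit and boosting. The basic question is whether the residual tends to the smallest one that the components allow.

Two forms of this procedure are classical. The *alternating algorithm* takes its components from two closed subspaces $U$ and $V$ in turn. The *$X$-greedy algorithm* takes the best multiple of a single element of a dictionary. In Hilbert space both always converge in norm, by theorems of von Neumann [1950] and Jones [1987].

Less is known in other spaces. In a uniformly convex and uniformly smooth space, the alternating algorithm converges if $U+V$ is closed [Deutsch, 1979; see also Franchetti and Light, 1984]. Pinkus [2015] extended this to several subspaces, and Bargetz and Medjic [2020] obtained rates under a regularity condition. These results leave open whether closedness is needed. For the greedy method, Temlyakov [2003] asked whether it converges for every dictionary in every space with a modulus of smoothness of power type. The spaces $\ell_p$ and $L_p$ are the main test cases for both questions. We know of no earlier answer for any $p\ne2$.

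Our starting point is the analysis of $\ell_p$-regularized learning by Liu, Wei, Lv and Li [2023]. For $1<p<2$, the curvature of $|t|^p$ is unbounded near zero, so small coordinates are hard to move. The curvature is also bounded below on bounded sets, and they use this in place of smoothness to study the stability of a proximal step. We use both properties. The first provides a switch that disables a search direction. The second keeps the clock that operates the switch accurate, and ensures that each search finishes.

There are two difficulties. The subspaces are fixed in advance, so the algorithm itself must operate the switches. Also, no switch stays closed forever, so the residual must leave a direction behind before that direction becomes available again.

Our contributions are the following.

- For every $1<p<\infty$ with $p\ne2$, the alternating algorithm for two subspaces of $\ell_p$ can fail to converge. It may remove only an $\varepsilon$ fraction of the norm when the optimal error is zero (Theorem 1).
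- In an infinite-dimensional $L_p$ space, the $X$-greedy algorithm converges for all dictionaries only if $p=2$. Alternating Bregman projections onto two subspaces can also diverge (Corollaries 1 and 2).
- Penalizing the norm of each update, with any positive weight, makes both algorithms converge without a closedness assumption (Theorem 2).

### 1.1 Additional Related Work

**Greedy algorithms in Banach spaces.** Dubinin [1997] and Livshits [2003] gave divergent examples in specially constructed smooth spaces. In $\ell_p$, the $X$-greedy algorithm converges weakly [Dilworth et al., 2008]. The dual greedy algorithm, which selects directions by a different rule, converges in norm in $L_p$ [Ganichev and Kalton, 2003]. Borodin and Kopecká [2020] develop the link between greedy steps and projections in Hilbert space.

**Divergent products of projections.** In Hilbert space, norm convergence can fail for two convex sets [Hundal, 2004], and for three subspaces visited in a specially chosen order [Kopecká and Müller, 2014; Kopecká and Paszkiewicz, 2017]. From these works we borrow the idea of carrying a vector through successive coordinate planes by many small turns. With two subspaces there is no order to choose, so the turns must be produced differently.

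**Slow $\ell_p$ relaxation.** On finite graphs, coordinate minimization of the $p$-energy can be slow when $1<p<2$ [Gan, Peres and Zuo, 2025]. Vanishing gradients are also the obstacle in the analysis of Schwarz methods by Lee and Park [2022]. These slowdowns helped suggest our switch, although the methods in those settings do converge.

## 2 Preliminaries and Methodology

All spaces are real. Fix $1<p<\infty$, write $\|\cdot\|$ for the $L_p$ norm, and put
$$q=\frac p{p-1},\qquad r=\min\{p,2\},\qquad \gamma=\frac1{\max\{p,2\}-1}.$$
Let $\varphi(t)=\operatorname{sign}(t)|t|^{p-1}$, applied pointwise to vectors. Then $\|\varphi(x)\|_q=\|x\|^{p-1}$, and $p\varphi(x)$ is the gradient of $\|x\|^p$. Unless stated otherwise, the positive constants $c,C$, and those implied by $\asymp$, depend only on $p$.

For a closed subspace $W$, let $R_Wx$ be the unique vector of least norm in $x+W$. It is characterized by
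$$R_Wx-x\in W,\qquad \langle\varphi(R_Wx),w\rangle=0\quad\text{for all }w\in W. \tag{2.1}$$
The alternating algorithm produces $x_n=(R_UR_V)^nx_0$.

A *dictionary* $\mathcal D$ is a symmetric set of unit vectors with dense span. The $X$-greedy algorithm replaces a residual $x$ by $x-th$, where $(t,h)\in\mathbb R\times\mathcal D$ minimizes $\|x-th\|$.

### 2.1 Residual Minimization with an $\ell_p$-Regularizer

Let $\mathcal C_1,\dots,\mathcal C_L$ be nonempty sets that are closed under multiplication by real scalars. Visit them cyclically, and write $i(n)$ for the index used at step $n$. For $\lambda\ge0$, consider
$$w_n\in\arg\min_{w\in\mathcal C_{i(n)}}\big\{\|x_{n-1}-w\|^p+\lambda\|w\|^r\big\},\qquad x_n=x_{n-1}-w_n. \tag{2.2}$$
For $\lambda=0$, this includes the individual steps of both algorithms. For $p\le2$, the penalty is the regularizer $\lambda\|w\|_p^p$ of Liu et al. [2023], applied to the update.

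We need the following standard estimates. For $p\le2$, the lower bound in (2.4) expresses strong convexity on bounded sets.

**Lemma 1.** *For real $a\ne b$,*
$$\frac{\varphi(a)-\varphi(b)}{a-b}\asymp(|a|+|b|)^{p-2}. \tag{2.3}$$
*If $|a|,|b|\le B$ and $\|x\|,\|x'\|\le B$, then, with constants depending also on $B$,*
$$c|a-b|^{1/\gamma}\le|\varphi(a)-\varphi(b)|,\qquad \|\varphi(x)-\varphi(x')\|_q\le C\|x-x'\|^{r-1}. \tag{2.4}$$

*Proof.* The quotient extends to a positive continuous function on the compact set $|a|+|b|=1$. Homogeneity gives (2.3). The first bound in (2.4) follows from $|a-b|\le|a|+|b|\le2B$. For $p\le2$, the second follows from the pointwise estimate $|\varphi(a)-\varphi(b)|\le C|a-b|^{p-1}$. For $p>2$, use (2.3) and Hölder's inequality with $1/q=1/p+(p-2)/p$. ∎

## 3 A Proximal Algorithm Run by Two Subspaces

Assume $p\ne2$. We first choose a sequence of line searches that carries a unit vector through infinitely many coordinates with little loss. We then assign each search a time window, and build two subspaces that perform it in that window. The construction depends on a large integer $J$.

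### 3.1 Search Directions

Put $\kappa=\lceil2/(r-1)\rceil$ and $k_j=\sum_{i=1}^ji^\kappa$. *Stage $j$* consists of the indices $k_{j-1}<k\le k_j$. We use the stages $j\ge J$, so the first index is $k_*=k_{J-1}+1$.

Let $Y$ be a copy of $\ell_p$ with unit vectors $e_J,e_{J+1},\dots$. Let $\Pi_j$ be its coordinate projection onto $e_j,e_{j+1},\dots$. For $k$ in stage $j$, set $t=(k-k_{j-1})/j^\kappa$ and
$$v_k=\frac{(1-t)e_j+te_{j+1}}{\|(1-t)e_j+te_{j+1}\|}=\alpha e_j+\alpha'e_{j+1}.$$
Also set $v_{k_*-1}=e_J$. For $y\in Y$ with coordinates $y^{(i)}$, define
$$a_k=-\varphi(\alpha')e_j+\varphi(\alpha)e_{j+1},\qquad \omega_k(y)=\alpha y^{(j+1)}-\alpha'y^{(j)},\qquad Q_ky=\Pi_jy-\omega_k(y)a_k .$$
We have $\|a_k\|\le2$, $\omega_k(a_k)=1$ and $|\omega_k(y)|\le2\|y\|$. The linear map $Q_k$ discards the old coordinates and performs an exact line search along $a_k$.

**Lemma 2.** *Let $k$ be in stage $j$.*

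*(a) $Q_ka_k=0$ and $\|Q_ky\|\le\|\Pi_jy\|$.*

*(b) $Q_kv_{k-1}=(1-\chi_k)v_k$, where $\chi_k\ge0$ and $\sum_{k\ge k_*}\chi_k\le C/J$.*

*(c) If $\|y\|\le2$, then $g=\langle\varphi(y),a_k\rangle$ has the same sign as $\omega_k(y)$, and $|\omega_k(y)|\le C|g|^\gamma$.*

### 3.2 Step-Size Schedules

For $k$ in stage $j$, put
$$N_k=8^{k^2},\qquad T_k=4^{-k}N_k,\qquad H_k=N_{k_{j+1}},\qquad \nu_k=T_k/H_k .$$
The *window* of search $k$ is the integer interval $I_k=(N_{k-1},N_k]$, with the convention $N_{k_*-1}=0$. The *horizon* $H_k$ is the time at which the next stage ends. Since $k_{j+1}/k_{j-1}\to1$,
$$T_k=N_k^{1-o(1)},\qquad \nu_k=N_k^{-o(1)}\qquad(k\to\infty). \tag{3.1}$$

Let $K=\lceil2/|p-2|\rceil$ and define
$$P_k(n)=\begin{cases}e^{-n/T_k}+\nu_k^K,&p<2,\\[2pt] 1+\nu_k^{-K}\big(1-e^{-n/H_k}\big)^K,&p>2,\end{cases}\qquad M_k(n)=\frac{2^k}{T_k}P_k(n)^{2-p}.$$
Set $\tau_k=T_k$ if $p<2$, and $\tau_k=H_k$ if $p>2$. In both cases,
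$$P_k(n)=b_{k,0}+\sum_{i=1}^Kb_{k,i}e^{-in/\tau_k},\qquad |b_{k,i}|\le(2/\nu_k)^K\ \ (i\ge1),\qquad P_k(n)\ge\nu_k^K. \tag{3.2}$$

The number $M_k(n)$ is the intended step size in direction $a_k$ at time $n$. Up to the horizon, it is concentrated on $I_k$.

**Lemma 3.** *For every $k\ge k_*$,*
$$\sum_{n\in I_k}M_k(n)\ge c\,2^k,\qquad \sum_{1\le n\le H_k,\ n\notin I_k}M_k(n)\le C\,2^{-k}.$$

### 3.3 The Subspaces

For each $k\ge k_*$, adjoin to $Y$ the following $2K+3$ new unit coordinate vectors:

- two *gate* vectors $f_k^+,f_k^-$;
- $K$ *clock* vectors $c_{k,1},\dots,c_{k,K}$;
- $K+1$ *drag* vectors $d_{k,0},\dots,d_{k,K}$.

Let $X$ be the $\ell_p$ space on the resulting countable set of coordinates. For $1\le i\le K$, define
$$\eta_k=N_k^{-1/(2p)},\quad \theta_k=\Big(\frac{2^k}{T_k}\eta_k^{p-2}\Big)^{1/2},\quad \beta_{k,i}=k\eta_kb_{k,i},\quad \rho_{k,i}=(e^{i/\tau_k}-1)^{1/q},\quad \rho_{k,0}=\frac{\eta_k^2}{H_k}.$$
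By (3.1) and (3.2),
$$\theta_k=\eta_k^{p-1}N_k^{-1/4+o(1)},\qquad |\beta_{k,i}|\le\eta_kN_k^{o(1)},\qquad \rho_{k,i}\le CT_k^{-1/q}. \tag{3.3}$$

Let $U$ be the closed span of all the vectors $f_k^+-f_k^-$ and $d_{k,0},\dots,d_{k,K}$. Define $S:U\to X$ on these generators by
$$\begin{aligned}S(f_k^+-f_k^-)&=\theta_ka_k,\\ Sd_{k,0}&=\rho_{k,0}(f_k^++f_k^-),\\ Sd_{k,i}&=\rho_{k,i}\big(c_{k,i}+\beta_{k,i}(f_k^++f_k^-)\big)\qquad(1\le i\le K).\end{aligned} \tag{3.4}$$
The generators have disjoint supports, so each coefficient of $w\in U$ has modulus at most $\|w\|$. By (3.3), the norms of the images in (3.4) are summable, and their sum tends to zero as $J\to\infty$. Hence $S$ is compact and $\|S\|\to0$. For large $J$,
$$V=\{w+Sw:w\in U\}$$
is therefore a closed subspace.

The sum $U+V$ contains the generators of $U$ and their images under $S$. It thus contains every drag, gate and clock vector, and every $a_k$. The vectors $a_k$ of stage $j$ span the plane of $e_j,e_{j+1}$. Therefore **$U+V$ is dense in $X$.**

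The initial vector is
$$x_0=e_J+\sum_{k\ge k_*}\Big(\eta_kP_k(0)(f_k^++f_k^-)+\frac1k\sum_{i=1}^Kc_{k,i}\Big).$$
Since $P_k(0)\le2$ and $p>1$, we have $\|x_0\|\to1$ as $J\to\infty$. By (2.1), $R_Ux_0=x_0$.

**Proposition 1.** *Let $J$ be sufficiently large, and let $y_n$ be the $Y$-component of $x_n=(R_UR_V)^nx_0$. There are scalars $s_{k,n}$ such that*
$$y_n=y_{n-1}+\sum_{k\ge k_*}\theta_ks_{k,n}a_k, \tag{3.5}$$
*with absolute convergence. Whenever $1\le n\le H_k$,*
$$\theta_ks_{k,n}=-m_{k,n}\langle\varphi(y_n),a_k\rangle\quad\text{for some }m_{k,n}\asymp M_k(n). \tag{3.6}$$

Thus the algorithm takes implicit gradient steps on $\|y\|^p/p$, with the prescribed step sizes up to constant factors. The proofs of Proposition 1 and of Lemmas 2 and 3 are in the Appendices.

**Remark 1.** Moving along $a_k$ requires pulling the two gate coordinates apart. When their common level is $F$, they resist with stiffness of order $F^{p-2}$. The clocks lower $F$ if $p<2$ and raise it if $p>2$. In either case the gate stiffens after its window. For $p=2$ the stiffness is constant and there is no switch.

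## 4 Divergence and Convergence Guarantees

**Theorem 1.** *Let $1<p<\infty$, $p\ne2$, and $0<\varepsilon<1$. Let $X$ be $\ell_p$ or any other infinite-dimensional $L_p$ space. There are closed subspaces $U,V$ with $U+V$ dense in $X$, and a unit vector $x_0=R_Ux_0$, such that*
$$\|(R_UR_V)^nx_0\|\ge1-\varepsilon\qquad\text{for all }n.$$
*This sequence has no norm-convergent subsequence.*

The proof is in Appendix I. It shows that at time $N_k$, the coordinates of $y_n$ that are still in use are close to those of $v_k$.

**Corollary 1.** *For $X$ and $\varepsilon$ as in Theorem 1, there are a dictionary and a unit vector for which every $X$-greedy step exists and determines a unique residual, and all residuals have norm at least $1-\varepsilon$. If $X$ is separable, the dictionary can be taken countable.*

*Proof.* Let $\mathcal D$ consist of the unit vectors of $U\cup V$. Suppose that $x=R_Ux\ne0$. No step in $U$ lowers its norm. Also $R_Vx\ne x$, since otherwise $\varphi(x)$ would annihilate the dense subspace $U+V$. The unique greedy residual is therefore $R_Vx$. The same holds with $U$ and $V$ exchanged. Starting from $x_0$, the greedy algorithm thus performs exactly the alternating steps. Since norms never increase, Theorem 1 bounds all its residuals.

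In the separable case, keep only the directions used in this run and a countable dense subset of $\mathcal D$, with their negatives. The run is unchanged. ∎

The space $L_p$ has a modulus of smoothness of power type $r$. Corollary 1 therefore answers Temlyakov's question in the negative.

For a closed subspace $A\subset\ell_q$, the *Bregman projection* of $z$ onto $A$ is the minimizer of $\|z'\|_q^q/q-\langle z',\varphi^{-1}(z)\rangle$ over $z'\in A$.

**Corollary 2.** *For $1<q<\infty$ with $q\ne2$, there are two closed subspaces of $\ell_q$ with intersection $\{0\}$, and a starting point whose alternating Bregman projections do not converge in norm.*

*Proof.* We use the duality underlying [Bargetz and Medjic, 2020]. The Bregman projection $z'$ of $\varphi(x)$ onto $W^\perp$ is characterized by $z'\in W^\perp$ and $\varphi^{-1}(z')-x\in W$. By (2.1), it equals $\varphi(R_Wx)$. Take $U^\perp$, $V^\perp$ and $\varphi(x_0)$ from Theorem 1. The conclusion follows because $\varphi^{-1}:\ell_q\to\ell_p$ is continuous. ∎

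Regularization removes the obstruction.

**Theorem 2.** *Let $X$ be an $L_p$ space with $1<p<\infty$, and let $\lambda>0$. Let $W$ be the closed span of $\mathcal C_1\cup\dots\cup\mathcal C_L$. Every sequence satisfying (2.2) converges in norm to $R_Wx_0$.*

**Remark 2.** The minimizers in (2.2) always exist when the sets are closed subspaces. For $p\ne2$, the scheme therefore converges for all finite families of closed subspaces of $\ell_p$ and all starting points if and only if $\lambda>0$.

**Remark 3.** Randomizing the order does not help in Theorem 1. Both $R_U$ and $R_V$ are idempotent, so any order that uses each infinitely often produces the same residuals, with repetitions.

## 5 Conclusion

The convergence theorems of von Neumann and Jones fail in every infinite-dimensional $L_p$ space with $1<p<\infty$ and $p\ne2$. In $\ell_p$, they fail even when one subspace is an arbitrarily small compact perturbation of the other. The cause is the unbounded variation in the curvature of $|t|^p$, and penalizing each update restores convergence. Our dictionary is built for the purpose, so the result does not decide convergence for particular dictionaries such as the Haar system.

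# Appendices

Appendix I proves Proposition 1 and the two theorems. Appendix II proves Lemmas 2 and 3. None of the proofs relies on the results cited above.

## I Proofs of the Theorems

### I.1 Controlling the Gates: Proof of Proposition 1

Take $J$ large enough that $\|x_0\|\le2$, $\|S\|<1$ and all $|\beta_{k,i}|\le1$.

*One iteration.* By (2.1), the map $R_U$ sets every drag coordinate to zero and replaces each pair of gate coordinates by their mean. So $R_U$ is linear, vanishes on $U$, and fixes the range of $S$.

Write $R_Vx_{n-1}=x_{n-1}+w_n+Sw_n$, where
$$w_n=\sum_k\Big(s_{k,n}(f_k^+-f_k^-)+\sum_{i=0}^Kt_{k,i,n}d_{k,i}\Big)\in U.$$
Since $R_Ux_{n-1}=x_{n-1}$, we obtain
$$x_n=x_{n-1}+Sw_n,\qquad R_Vx_{n-1}=x_n+w_n .$$
This gives (3.5). The series converges absolutely because $|s_{k,n}|\le\|w_n\|$ and $\sum_k\theta_k<\infty$. Both $x_n$ and $x_n+w_n$ have norm at most $2$.

Fix $k$ and suppress it from the notation. Let $z_{i,n}$ be the clock coordinates of $x_n$, and let $F_n$ be its common gate coordinate. By (3.4),
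$$z_{i,n}=z_{i,n-1}+\rho_it_{i,n},\qquad F_n-F_{n-1}=\rho_0t_{0,n}+\sum_{i=1}^K\beta_i(z_{i,n}-z_{i,n-1}). \tag{I.1}$$
The numbers $z_{i,n}$, $t_{i,n}$ and $F_n\pm s_n$ are coordinates of $x_n+w_n$, so they have modulus at most $2$.

Apply (2.1) to the vectors $f^+-f^-+\theta a$ and $d_i+Sd_i$ of $V$. This gives
$$\varphi(F_n+s_n)-\varphi(F_n-s_n)=-\theta g_n, \tag{I.2}$$
$$\varphi(t_{i,n})=-\rho_i\big(\varphi(z_{i,n})+\beta_i\sigma_n\big)\qquad(1\le i\le K), \tag{I.3}$$
where $g_n=\langle\varphi(y_n),a\rangle$ and $\sigma_n=\varphi(F_n+s_n)+\varphi(F_n-s_n)$. Both $|g_n|$ and $|\sigma_n|$ are at most $2^p$.

*The clocks are stable.* By the first bound in (2.4),
$$\varphi^{-1}\big(\varphi(z_{i,n})+\beta_i\sigma_n\big)=z_{i,n}+\epsilon_{i,n},\qquad|\epsilon_{i,n}|\le C|\beta_i|^\gamma.$$
Hence $t_{i,n}=-\rho_i^{q-1}(z_{i,n}+\epsilon_{i,n})$. Substitute this into (I.1) and use $1+\rho_i^q=e^{i/\tau}$:
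$$z_{i,n}=e^{-i/\tau}z_{i,n-1}-(1-e^{-i/\tau})\epsilon_{i,n}.$$
Since $z_{i,0}=1/k$, summing a geometric series yields
$$\big|z_{i,n}-k^{-1}e^{-in/\tau}\big|\le C|\beta_i|^\gamma\qquad\text{for all }n.$$

*The gate follows its profile.* Sum the second identity in (I.1), using $F_0=\eta P(0)$ and $\beta_i=k\eta b_i$. For $n\le H$,
$$|F_n-\eta P(n)|\le C\sum_{i=1}^K|\beta_i|^{1+\gamma}+2H\rho_0\le\eta^{1+\gamma}N^{o(1)}.$$
The last step uses (3.3), $H\rho_0=\eta^2$ and $\gamma\le1$. Now $P(n)\ge\nu^K=N^{-o(1)}$, whereas $\eta^\gamma$ is a fixed negative power of $N$. Thus, for large $J$ and every $k\ge k_*$,
$$\tfrac12\eta P(n)\le F_n\le2\eta P(n)\qquad(n\le H). \tag{I.4}$$

*The step size.* By (I.4), $\varphi(2F_n)\ge\eta^{p-1}N^{-o(1)}$. By (3.3), $\theta|g_n|\le\eta^{p-1}N^{-1/4+o(1)}$. So $\theta|g_n|<\varphi(2F_n)$ for large $J$, uniformly in $k\ge k_*$ and $n\le H$.

The function $s\mapsto\varphi(F_n+s)-\varphi(F_n-s)$ is odd and increasing, and it equals $\varphi(2F_n)$ at $s=F_n$. Equation (I.2) therefore forces $|s_n|<F_n$. Then $|F_n+s_n|+|F_n-s_n|=2F_n$. By (2.3), equation (I.2) becomes $\theta s_n=-m_ng_n$, with
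$$m_n\asymp\theta^2F_n^{2-p}\asymp\theta^2\eta^{2-p}P(n)^{2-p}=M(n).$$
If $s_n=0$, then $g_n=0$ and we take $m_n=M(n)$. This proves (3.6). ∎

### I.2 Bounding $\|\Pi_jy_{N_k}-v_k\|$: Proof of Theorem 1

We first work in the space $X$ of Section 3.3, which is isometric to $\ell_p$.

*Step 1: the other directions contribute little.* Let $k$ be in stage $j$ and let $n\in I_k$. Write $g_n=\langle\varphi(y_n),a_k\rangle$. Proposition 1 gives
$$\Pi_jy_n=\Pi_jy_{n-1}-m_{k,n}g_na_k+\zeta_n,\qquad \zeta_n=\sum_{l\ne k}\theta_ls_{l,n}\Pi_ja_l . \tag{I.5}$$
If $l$ is in stage $j-2$ or earlier, then $\Pi_ja_l=0$. For every other $l$, we have $H_l\ge N_{k_j}\ge n$, so (3.6) applies and the corresponding term has norm at most $CM_l(n)$.

Put $\delta_k=\sum_{n\in I_k}\|\zeta_n\|$. The windows are disjoint, so Lemma 3 gives
$$\sum_{k\ge k_*}\delta_k\le C\sum_{l\ge k_*}\ \sum_{1\le n\le H_l,\ n\notin I_l}M_l(n)\le C2^{-k_*}. \tag{I.6}$$

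*Step 2: each line search is nearly completed.* Apply $\omega_k$ to (I.5). By Lemma 2(c), $g_n$ and $\omega_k(y_n)$ have the same sign. Hence
$$|\omega_k(y_n)|+m_{k,n}|g_n|\le|\omega_k(y_{n-1})|+2\|\zeta_n\|. \tag{I.7}$$
Summing over the window gives $\sum_{n\in I_k}m_{k,n}|g_n|\le4+2\delta_k\le C$. By Lemma 3, some $n\in I_k$ has $|g_n|\le C2^{-k}$. At that time $|\omega_k(y_n)|\le C2^{-\gamma k}$, by Lemma 2(c). Applying (I.7) over the rest of the window yields
$$|\omega_k(y_{N_k})|\le C2^{-\gamma k}+2\delta_k. \tag{I.8}$$

*Step 3: the errors are summable.* Let $E_k=\|\Pi_jy_{N_k}-v_k\|$, where $j$ is the stage of $k$. Set $E_{k_*-1}=\|y_0-e_J\|=0$. By the definition of $Q_k$ and Lemma 2(b),
$$\Pi_jy_{N_k}-v_k=\omega_k(y_{N_k})a_k+Q_k(y_{N_k}-y_{N_{k-1}})+Q_k(y_{N_{k-1}}-v_{k-1})-\chi_kv_k .$$
The first term is bounded by (I.8). The second equals $\sum_{n\in I_k}Q_k\zeta_n$, because $Q_k=Q_k\Pi_j$ and $Q_ka_k=0$. Its norm is at most $\delta_k$. By Lemma 2(a), the third has norm at most $\|\Pi_j(y_{N_{k-1}}-v_{k-1})\|\le E_{k-1}$. Therefore
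$$E_k\le E_{k-1}+\chi_k+C(2^{-\gamma k}+\delta_k).$$
Lemma 2(b) and (I.6) now give $E_k\le C/J$ for all $k$, and so $\|x_{N_k}\|\ge1-C/J$. The norms $\|x_n\|$ are nonincreasing, so this bound holds for every $n$.

Finally, $\|x_0\|\to1$ as $J\to\infty$, and $R_U,R_V$ are homogeneous. Taking $J$ large and normalizing $x_0$ proves the stated lower bound.

*Step 4: no subsequence converges.* We have $\operatorname{dist}(x_n,U)=\|x_n\|$ and $\|x_{n+1}\|\le\operatorname{dist}(x_n,V)\le\|x_n\|$. A norm limit point $x$ would therefore satisfy $\operatorname{dist}(x,U)=\operatorname{dist}(x,V)=\|x\|$. By (2.1), $\varphi(x)$ would annihilate $U+V$. Density would give $x=0$, contradicting the lower bound.

*Step 5: general $L_p$ spaces.* An infinite-dimensional $L_p$ space contains disjointly supported unit vectors $h_1,h_2,\dots$. Their closed span is isometric to $\ell_p$, and we place $U,V,x_0$ in it. By Hölder's inequality, $x\mapsto\sum_i\langle\varphi(h_i),x\rangle h_i$ is a contractive projection onto this span. Let $Z$ be its kernel.

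The subspaces $U+Z$ and $V+Z$ are closed, and their sum is dense. For $x$ in the closed span of the $h_i$, the functional $\varphi(x)$ annihilates $Z$. By (2.1), the enlarged subspaces produce the same residuals from $x_0$. ∎

### I.3 Proof of Theorem 2

We adapt the subsequence argument of Jones [1987]. Here constants may also depend on $\lambda$, $L$ and $\|x_0\|$.

Put $\Delta_n=\|x_{n-1}\|^p-\|x_n\|^p$. Comparison with $w=0$ in (2.2) gives
$$\lambda\|w_n\|^r\le\Delta_n,\qquad\sum_n\Delta_n\le\|x_0\|^p. \tag{I.9}$$
Let $h\in\mathcal C_{i(n)}$ be a unit vector. For $t>0$ in a bounded range, comparison with $w=\pm th$ and the second bound in (2.4) give
$$\Delta_n\ge pt\,|\langle\varphi(x_{n-1}),h\rangle|-Ct^r.$$
Take $t=\Delta_n^{1/r}$, or let $t\to0$ if $\Delta_n=0$. This yields $|\langle\varphi(x_{n-1}),h\rangle|\le C\Delta_n^{1-1/r}$.

Let $A_m=\Delta_{m+1}+\dots+\Delta_{m+L}$. Each set $\mathcal C_i$ is visited at some $n\in(m,m+L]$, and then $\|x_{n-1}-x_m\|\le CA_m^{1/r}$ by (I.9). Using (2.4) again,
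$$|\langle\varphi(x_m),w\rangle|\le CA_m^{1-1/r}\|w\|\qquad\text{for all }w\in\mathcal C_1\cup\dots\cup\mathcal C_L. \tag{I.10}$$
Since $A_m\to0$ and the functionals $\varphi(x_m)$ are bounded, it follows that $\langle\varphi(x_m),w\rangle\to0$ for every $w\in W$.

By (I.9) and Hölder's inequality, $\sum_{n\le m}\|w_n\|\le Cm^{1-1/r}$. Hence (I.10) gives
$$|\langle\varphi(x_m),x_0-x_m\rangle|\le C(mA_m)^{1-1/r}.$$
Because $\sum_mA_m<\infty$, the right side tends to zero along a subsequence. Put $x^*=R_Wx_0$. Along that subsequence,
$$\|x_m\|^p=\langle\varphi(x_m),x^*\rangle+\langle\varphi(x_m),x_0-x^*\rangle-\langle\varphi(x_m),x_0-x_m\rangle\le\|x_m\|^{p-1}\|x^*\|+o(1).$$
The norms are nonincreasing, so $\lim_m\|x_m\|\le\|x^*\|$. Thus $(x_m)$ is a minimizing sequence for the norm on $x_0+W$. Uniform convexity of $L_p$ gives $x_m\to x^*$. ∎

## II Proofs of the Lemmas

### II.1 Deferred Proof of Lemma 2

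Put $\xi=\langle\varphi(v_k),y\rangle$. The functionals $\varphi(v_k),\omega_k$ are dual to the basis $v_k,a_k$ of the plane spanned by $e_j,e_{j+1}$. Hence
$$y^{(j)}e_j+y^{(j+1)}e_{j+1}=\xi v_k+\omega_k(y)a_k,\qquad Q_ky=\xi v_k+\Pi_{j+2}y .$$

(a) This formula gives $Q_ka_k=0$. Hölder's inequality gives $|\xi|^p\le|y^{(j)}|^p+|y^{(j+1)}|^p$, which proves the norm bound.

(b) The vector $v_{k-1}$ lies in the same plane; for the first index of the stage it equals $e_j$. So the identity holds with $\chi_k=1-\langle\varphi(v_k),v_{k-1}\rangle\ge0$. Since also $\langle\varphi(v_{k-1}),v_k\rangle\le1$, Lemma 1 gives
$$\chi_k\le\langle\varphi(v_k)-\varphi(v_{k-1}),v_k-v_{k-1}\rangle\le C\|v_k-v_{k-1}\|^r\le Cj^{-\kappa r}.$$
Stage $j$ therefore contributes at most $Cj^{-\kappa(r-1)}\le Cj^{-2}$. Summing over $j\ge J$ proves the claim.

(c) Write $\omega=\omega_k(y)$. Since $\langle\varphi(\xi v_k),a_k\rangle=0$, we have $g=0$ when $\omega=0$. In general,
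$$\omega g=\big\langle\varphi(\xi v_k+\omega a_k)-\varphi(\xi v_k),\ \omega a_k\big\rangle\ge c|\omega|^{1+1/\gamma}.$$
Here we applied (2.4) with $B=2$ to each of the two coordinates. We also used $\|a_k\|_q=1$, so that one coordinate of $a_k$ has modulus at least $1/2$. Both assertions follow. ∎

### II.2 Deferred Proof of Lemma 3

Write $P,T,H,\nu$ for $P_k,T_k,H_k,\nu_k$. We claim that
$$P(n)^{2-p}\ge c\quad(n\le T),\qquad P(n)^{2-p}\le C\min\{1,(T/n)^2\}\quad(1\le n\le H). \tag{II.1}$$

Suppose $p<2$. For $n\le T$ we have $P(n)\ge e^{-1}$. Since $0<2-p<1$ and $K(2-p)\ge2$,
$$P(n)^{2-p}\le e^{-(2-p)n/T}+\nu^2 .$$
The upper bound follows because $\nu\le\min\{1,T/n\}$ for $n\le H$.

Suppose $p>2$. The inequalities $t/2\le1-e^{-t}\le t$ on $[0,1]$ give
$$1+\Big(\frac n{2T}\Big)^K\le P(n)\le1+\Big(\frac nT\Big)^K\qquad(n\le H).$$
Both bounds in (II.1) follow, since $K(p-2)\ge2$.

We have $N_{k-1}/T\le2^{3-4k}\le1/2$. So $I_k$ contains $(T/2,T]$, and (II.1) gives $\sum_{n\in I_k}M_k(n)\ge c2^k$. Outside the window,
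$$\sum_{1\le n\le N_{k-1}}M_k(n)\le C2^k\frac{N_{k-1}}T\le C2^{-k},\qquad \sum_{N_k<n\le H}M_k(n)\le C2^k\frac T{N_k}=C2^{-k}.$$
This proves the lemma. ∎
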